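# Sharp truncation rates in principal component analysis for amalgamated compositional functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Compositional functional data are often amalgamated, that is, some of their parts are added together, before principal components are extracted. This operation is nonlinear in Aitchison geometry. We determine how fast the Karhunen-Loève expansion of Kim *et al.* (2020) converges after amalgamation. Suppose that the original process has a fixed number of parts, a continuous mean, at most $J\ge2$ nonzero eigenvalues, eigenfunctions of Hölder order $s\ge 0$, and scores with finite moments of order $2\beta\ge2$. We show that the integrated mean squared error after $N$ terms is at most $N^{-\gamma}$, up to logarithmic factors, for an explicit exponent $\gamma(J,s,\beta)$. For every $(J,s,\beta)$ we construct a single centered process that attains this order for all $N$, again up to logarithmic factors. For continuous processes of infinite rank, we show that no rate of decay of the original eigenvalues guarantees a polynomial rate after amalgamation.

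**Keywords:** principal component analysis, functional data, compositional data, amalgamation, eigenvalue decay

## 1. Introduction

Functional principal component analysis replaces a random curve by a few scores, and its success depends on how quickly the underlying expansion converges. Kim *et al.* (2020) developed the method for curves in a Hilbert space, with real-valued eigenfunctions and Hilbertian scores. Their Theorem 1 states that the expansion converges in mean square, without a rate. Their Theorem 2 treats the estimation of the scores under a moment condition of order $2\beta$. Their main example is the simplex with the geometry of Aitchison (1986). In their application, 21 age classes are summed into three before the analysis is carried out.

For a general process no rate can be added to their Theorem 1, since every summable nonincreasing sequence is a possible spectrum. The application suggests a more definite question. Suppose that the finer composition is as favorable as possible, in that its expansion stops after $J$ terms. What rate does the amalgamated composition inherit? A linear operation, such as taking a subcomposition, leaves at most $J$ terms. Amalgamation does not increase Aitchison distances (Erb and Ay, 2021), but it is nonlinear, and we know of no earlier result on its effect on the spectrum.

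Here we answer the question up to logarithmic factors. Let the mean be continuous, let the $J\ge2$ eigenfunctions have Hölder order $s\ge0$, and let the scores have finite moments of order $2\beta\ge2$. Then the variance left unexplained by $N$ components of the amalgamated process is at most of order $N^{-\gamma}(\log N)^C$, where

$$
\gamma=\begin{cases}
\dfrac{2\beta+1}{J-1}, & 0\le s\le \dfrac1{J-1},\\[2mm]
2\beta s+\dfrac1{J-1}, & \dfrac1{J-1}\le s\le1,\\[2mm]
2\beta s+\dfrac{1-2\beta(s-1)}{J-1}, & 1\le s\le 1+\dfrac1{2\beta},\\[2mm]
2\beta+1, & s\ge 1+\dfrac1{2\beta}.
\end{cases}\tag{1.1}
$$

We construct examples showing that $\gamma$ cannot be increased for any values of the parameters or any nontrivial amalgamation. For instance, take five components and fourth moments. The exponent is $5/4$ for continuous eigenfunctions, $17/4$ for Lipschitz ones, and $5$ for all $s\ge5/4$. Further smoothness brings nothing, since the last line of (1.1) is attained by trajectories that are straight lines in the simplex.

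Sections 2 and 3 prove the upper bound, and Section 4 gives the examples. Section 5 treats processes of infinite rank.

## 2. Methodology

Let $\mathcal S^{k-1}$ be the simplex of $k$-part compositions, with the operations $\oplus$ and $\odot$ of Aitchison geometry. The centered log ratio transform $\mathcal L(\mathbf v)_i=\log v_i-k^{-1}\sum_l\log v_l$ is a linear isometry onto the vectors of $\mathbb R^k$ with zero sum. Fix a partition of $\{1,\dots,k\}$ into groups $G_1,\dots,G_{k'}$, where $2\le k'<k$. The amalgamation $\mathcal A:\mathcal S^{k-1}\to\mathcal S^{k'-1}$ is given by $(\mathcal A\mathbf v)_l=\sum_{i\in G_l}v_i$.

For a Hilbert-space-valued process $\mathbf Y$ on $[0,1]$, let $\lambda_1(\mathbf Y)\ge\lambda_2(\mathbf Y)\ge\cdots$ be the eigenvalues of its autocovariance operator. This is the operator on $L_2[0,1]$ whose kernel at $(t,t')$ is the expected inner product of the centered values at $t$ and $t'$. Put

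$$T_N(\mathbf Y)=\sum_{j>N}\lambda_j(\mathbf Y).$$

This is the integral over $t$ of the mean squared error in Theorem 1 of Kim *et al.* (2020). It is also the least error attainable for the centered process with any $N$ real-valued functions in place of the eigenfunctions. The fraction of variance explained by $N$ components is $1-T_N/T_0$.

For $s=l+\alpha$, with $l\ge0$ an integer and $0<\alpha\le1$, the norm $\|f\|_{C^s}$ is the maximum of the uniform norms of $f,\dots,f^{(l)}$ and the $\alpha$-Hölder constant of $f^{(l)}$. The space $C^0$ consists of the continuous functions with the uniform norm. For $\beta\ge1$, let $\mathcal P(J,s,\beta)$ be the class of $\mathcal S^{k-1}$-valued processes

$$\mathbf X(t)=\boldsymbol\mu(t)\oplus\bigoplus_{j=1}^J\boldsymbol\xi_j\odot\phi_j(t)$$

with a continuous mean $\boldsymbol\mu$, functions $\phi_j\in C^s$, and centered scores satisfying $E\|\boldsymbol\xi_j\|^{2\beta}<\infty$. For principal component scores, the last condition follows from the assumption $E\int_0^1\|\mathbf X(t)\|^{2\beta}dt<\infty$ of Kim *et al.* (2020).

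Throughout, $N\ge2$. The positive constants $c$ and $C$ may depend on the law of the process, the partition and the parameters, but not on $N$. We write $a\lessapprox b$ for $a\le C(\log N)^Cb$. The letter $K$ denotes a fixed constant, chosen large in terms of $s$ and $\gamma$.

### 2.1. Removal of the mean and of the radial variable

Let $\mathbf X\in\mathcal P(J,s,\beta)$, and consider one group, of size $g$. The corresponding entries of $\mathcal L(\mathbf X(t))$ form a vector

$$x(t)=m(t)+Az(t)\in\mathbb R^g .$$

Here $m(t)$ is nonrandom and lies in a cube $[-R,R]^g$. The curve $z$ is a multiple of $(\phi_1,\dots,\phi_J)$ with $\|z\|_{C^s}\le1$, and $A$ is a random matrix with rows $a_i\in\mathbb R^J$. The variable $W=1+\max_i|a_i|$ has a finite moment of order $2\beta$, so that

$$E\{W^2\,1(W>w)\}\le Cw^{2-2\beta},\qquad w>0.\tag{2.1}$$

Define

$$\Phi(x)=\log\sum_{i=1}^ge^{x_i},\qquad p_i(x)=\frac{\partial\Phi}{\partial x_i}(x),\qquad Y(t)=\Phi(x(t)).$$

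Thus $p_i(x(t))$ is the share of part $i$ within its group, and $\Phi$ is 1-Lipschitz for the maximum norm. The vector $\mathcal L(\mathcal A\mathbf X(t))$ is an orthogonal projection of the vector formed by the $Y(t)$ of the $k'$ groups.

We write $Y\in\mathcal R(\delta)$ if there is a sum $\tilde Y(t)=\sum_j\zeta_jf_j(t)$ of $\lessapprox N$ terms, with random $\zeta_j$ and nonrandom $f_j$, such that $E\int_0^1(Y-\tilde Y)^2dt\lessapprox\delta^2$. This may be verified in two ways. One may approximate the paths by a fixed subspace of $L_2[0,1]$, or approximate the variables $Y(t)$ by a fixed subspace of $L_2(P)$. The property is preserved by sums of $\lessapprox1$ terms with nonrandom time-dependent coefficients of size $\lessapprox1$.

For $J\ge2$ our goal is to show that

$$Y\in\mathcal R(N^{-\gamma/2})\quad\text{for every group.}\tag{2.2}$$

Pooling the functions $f_j$ of all groups then gives $T_{N'}(\mathcal A\mathbf X)\lessapprox N^{-\gamma}$ for some $N'\lessapprox N$. By monotonicity, $T_N(\mathcal A\mathbf X)\lessapprox N^{-\gamma}$.

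We use two consequences of analyticity. First, let $x,h\in\mathbb R^g$ with $|h|_\infty\le1/4$. The function $\zeta\mapsto\log\sum_ip_i(x)e^{\zeta h_i}$ is holomorphic and uniformly bounded for $|\zeta|\le2$. By Cauchy's estimates, the Taylor polynomial $P_x$ of $\Phi$ at $x$, of a suitable degree $O(\log N)$, satisfies

$$|\Phi(x+h)-P_x(h)|\le N^{-K},\qquad |h|_\infty\le1/4.\tag{2.3}$$

Second, let $y\in\mathbb R^g$ with $\max_iy_i=0$, and put $S(m,\rho)=\sum_ie^{m_i+\rho y_i}$. We have $S\ge e^{-R}$ on the box $[-R,R]^g\times[1,2]$. Within complex distance $1/2$ of the box, the terms of $S$ and their gradients are bounded uniformly in $y$. Hence $\operatorname{Re}S\ge e^{-R}/2$ on a fixed complex neighborhood of the box. For $f\in\{\Phi,p_1,\dots,p_g\}$, the function $f(m+\rho y)$ is therefore holomorphic and bounded on that neighborhood, uniformly in $y$.

For such functions, Chebyshev interpolation of degree $r$ has error at most $Ce^{-cr}$, and its Lebesgue constant is $O(\log r)$ (Trefethen, 2013, Theorems 8.2 and 15.2). Interpolating one variable at a time with degree $O(\log N)$, either in $m$ or in $\rho$, we obtain an error of at most $N^{-K}$. The nodes and weights do not depend on $y$. The restriction $\max_iy_i=0$ may be dropped. Indeed, adding a constant to all $y_i$ leaves the $p_i$ unchanged, and it changes $\Phi$ by a linear function of $\rho$, which interpolation reproduces.

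Interpolation in $m$ writes $Y(t)$, up to an error $N^{-K}$, as a combination of $\lessapprox1$ processes $\Phi(m_\nu+Az(t))$ with constant vectors $m_\nu$. We may therefore **assume that $m$ is constant** until the end of Section 3. All bounds below are uniform over $m\in[-R,R]^g$.

Interpolation in $\rho$ removes one dimension from $z$. Let $N^{-K}\le|z|\le2$, and choose $j$ with $|z_j|$ maximal. Write $|z_j|=2^l\rho$ with $\rho\in[1,2)$. The integer $l$ takes $O(\log N)$ values. With $y=Az/\rho$ and nodes $\rho_\nu$, we get

$$\Big|f(m+Az)-\sum_\nu c_\nu(z)f(m+Az^{(\nu)})\Big|\le N^{-K},\qquad z^{(\nu)}=\frac{\rho_\nu}{\rho}z.\tag{2.4}$$

There are $\lessapprox1$ terms, the coefficients are nonrandom and of size $\lessapprox1$, and $|z^{(\nu)}|\le2|z|$. Each $z^{(\nu)}$ lies in a fixed set $\mathcal Z$, which is a union of $\lessapprox1$ hyperplanes $\{z_j=\kappa\}$ with $\kappa\ne0$. If instead $|z|<N^{-K}$, then $\Phi(m+Az)$ is within $WN^{-K}$ of the constant $\Phi(m)$.

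When $J=1$, the set $\mathcal Z$ has $\lessapprox1$ points. Then $\lessapprox1$ terms give an error $\lessapprox N^{-K}$, which means that $T_N(\mathcal A\mathbf X)\le C\exp(-N^c)$. From now on we assume $J\ge2$ and put $d=J-1$.

### 2.2. Approximation of the within-group shares

We use the packing lemma of Haussler (1995), in the form of Lemma 5.14 of Matoušek (1999). Suppose that a family of sets cuts out at most $Cn^d$ subsets from any $n$ points. Then, for every probability measure $Q$ and $0<\delta\le1$, a subfamily with pairwise distances $Q(E\triangle E')>\delta$ has at most $C'\delta^{-d}$ members. The version for general $Q$ follows from that for counting measures by the law of large numbers.

The lemma applies to the half-spaces $\{a\in\mathbb R^J:\langle a,v\rangle>0\}$, $v\in\mathbb R^J$, with $d=J-1$. For $d=1$ the conclusion is elementary, since a point changes sides at most twice as $v$ makes a full turn.

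Let $\alpha_1,\dots,\alpha_L$ be random vectors in $\mathbb R^J$. We claim that, for every probability measure $Q$ and integer $r\ge0$, there is a subspace $H\subset L_2(Q)$ with

$$\dim H\le(r+1)^L2^r,\qquad
\sup_{v_1,\dots,v_L}\operatorname{dist}\Big(\prod_{l=1}^L1\{\langle\alpha_l,v_l\rangle>0\},H\Big)\le C(r+1)^L2^{-r/(2d)},\tag{2.5}$$

where $C$ depends only on $J$ and $L$.

The case $L=0$ is trivial, and we argue by induction. For each $i\ge0$, the events $\{\langle\alpha_L,v\rangle>0\}$ have a net of at most $2^i$ members and radius $C2^{-i/d}$. Given such an event $E$, let $E_r$ be its nearest member in the net of level $r$. Successively let $E_{i-1}$ be the nearest member to $E_i$ at level $i-1$, and put $E_{-1}=\emptyset$. Then

$$1_E=(1_E-1_{E_r})+\sum_{i=0}^r\Delta_i,\qquad\Delta_i=1_{E_i}-1_{E_{i-1}}.$$

The first term has norm at most $C2^{-r/(2d)}$. There are at most $2^i$ possible functions $\Delta_i$, and $Q(\Delta_i\ne0)\le C2^{-i/d}$. For each one that is not null, apply the induction hypothesis to the conditional measure $Q(\cdot\mid\Delta_i\ne0)$, with $r-i$ in place of $r$, and multiply the resulting subspace by $\Delta_i$. Level $i$ then uses at most $(r+1)^{L-1}2^r$ dimensions and contributes an error of at most $C(r+1)^{L-1}2^{-r/(2d)}$. Summing over $i$ proves (2.5).

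The indicator of a Boolean combination of the $L$ events is a linear combination of products over subsets of them, with bounded coefficients. Thus (2.5) extends to all Boolean combinations at the cost of constant factors.

We now transfer this to the shares. Let $\varepsilon_1,\dots,\varepsilon_g$ be independent standard Gumbel variables, independent of everything else, and let $E_\varepsilon$ denote expectation over them. The classical identities of the logit model (McFadden, 1974) are

$$p_i(x)=E_\varepsilon\prod_{i'\ne i}1\{x_i+\varepsilon_i>x_{i'}+\varepsilon_{i'}\},\qquad
\Phi(x)=E_\varepsilon\max_i(x_i+\varepsilon_i)-E\varepsilon_1.\tag{2.6}$$

For $x=m+Az$ with $z$ on the hyperplane $\{z_j=\kappa\}$, the event in the product is $\{\langle\alpha,z\rangle>0\}$, where

$$\alpha=a_i-a_{i'}+\kappa^{-1}(m_i-m_{i'}+\varepsilon_i-\varepsilon_{i'})e_j$$

and $e_j$ is the $j$th coordinate vector.

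Let $\psi\in L_2(P)$. Apply (2.5) with $2^r\asymp N$ on the probability space enlarged by $\varepsilon$, taking $Q$ with density proportional to $\psi^2$. Multiply the subspace by $\psi$ and apply the contraction $E_\varepsilon$. Finally, sum the subspaces belonging to the hyperplanes of $\mathcal Z$ and use (2.4). We obtain a subspace $H\subset L_2(P)$ with $\dim H\lessapprox N$ and

$$\operatorname{dist}\big(\psi\,p_i(m+Az)\,1_E,\ H\big)\lessapprox\|\psi\|_{L_2(P)}\,N^{-1/(2d)}.\tag{2.7}$$

This holds simultaneously for all $i$, all $z$ with $N^{-K}\le|z|\le2$, and all Boolean combinations $E$ of events $\{\langle\alpha_l,v_l\rangle>0\}$, $l\le L$. The random vectors $\alpha_l$ are fixed in advance, while the $v_l$ are arbitrary.

## 3. Two ranges of smoothness

We now prove (2.2). Since $\gamma$ is constant for $s\ge1+1/(2\beta)$, it suffices to treat $s\le1+1/(2\beta)$. In this range

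$$\gamma=2\beta\eta+\frac1d,\qquad
\eta=\begin{cases}\max(s,1/d),&s\le1,\\ 1+(s-1)(1-1/d),&s>1.\end{cases}\tag{3.1}$$

Trajectories with $W$ below a multiple of $N^\eta$ are handled by Taylor expansion, and the others by (2.7).

### 3.1. Eigenfunctions of order at most one

We first arrange that there is a nonrandom function $\bar z$, taking $\lessapprox N$ values, with

$$|z(t)-\bar z(t)|\le N^{-\eta},\qquad |z(t)|\le 2,\qquad|\bar z(t)|\le2.\tag{3.2}$$

If $s\ge1/d$, we freeze $z$ on $N$ equal intervals. If $s<1/d$, we use (2.4) to replace $z$ by $\lessapprox1$ measurable curves in $\mathcal Z\cap\{|z|\le2\}$. This set has an $N^{-1/d}$-net of $\lessapprox N$ points, so (3.2) holds for each of these curves. The times with $|z(t)|<N^{-K}$ were dealt with after (2.4). In what follows we use only (3.2).

On the event $\{W\le N^\eta/4\}$, apply (2.3) at $m+A\bar z(t)$. On each set where $\bar z$ is constant, this approximates $Y(t)$ within $N^{-K}$ by a polynomial in $z(t)$ of degree $O(\log N)$. Such piecewise polynomials form a fixed space of dimension $\lessapprox N$.

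On the complementary event, put $z_\tau=\bar z+\tau(z-\bar z)$ and write

$$Y=\Phi(m+A\bar z)+\sum_{i,j}(z_j-\bar z_j)\int_0^1a_{ij}\,p_i(m+Az_\tau)\,d\tau .$$

The first term is a sum of $\lessapprox N$ products of a random variable and a function of $t$. In the second term, the values of $\tau$ with $|z_\tau|<N^{-K}$ contribute at most $2WN^{-K}$. For the other values we use (2.7) with $\psi=a_{ij}1(W>N^\eta/4)$. By (2.1) and (3.2), the resulting error is

$$\lessapprox N^{-\eta}\,N^{\eta(1-\beta)}\,N^{-1/(2d)}=N^{-\gamma/2}.$$

This proves (2.2) for $s\le1$.

### 3.2. Differentiable eigenfunctions

Let $1<s\le1+1/(2\beta)$, and put

$$q=\frac1{s-1}\ge2\beta,\qquad n=\lceil N^{1-1/d}\rceil,\qquad\sigma=n^{-1/q},\qquad w=N/\sigma\asymp N^\eta .$$

Any function $u=x_i-x_j+\text{constant}$ satisfies

$$|u'(t)|\le2W,\qquad|u'(t)-u'(t')|\le2W|t-t'|^{1/q}.\tag{3.3}$$

*Trajectories with $W\le w$.* Divide $[0,1]$ into $N$ equal intervals $I$, and put $\Lambda=K\log N$. On a given $I$, let $i$ maximize $x_i$ at the left endpoint. Let $S$ be the set of $j$ with $\min_I|x_j-x_i|\le\Lambda$. For $j\notin S$, continuity gives $x_j<x_i-\Lambda$ throughout $I$. Hence

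$$Y=x_i+\log\sum_{j\in S}e^{x_j-x_i}+O(N^{-K})\quad\text{on }I.$$

Let $o_I$ be the largest oscillation on $I$ among the functions $x_j-x_i$, $j\in S$. If $o_I\le1/4$, we apply (2.3) to the logarithmic term. Otherwise we replace that term by a constant, with an error of at most $o_I$. In both cases the approximation is a polynomial in $z(t)$ of degree $O(\log N)$.

To bound the errors, fix $u=x_i-x_j$ and $h\in\{1/4,1/2,1,\dots\}$. We count the intervals on which $\min_I|u|\le\Lambda$ and the oscillation of $u$ lies in $(h,2h]$. Each contains a point $\tau_I$ with

$$|u'(\tau_I)|>Nh,\qquad|u(\tau_I)|\le\Lambda+2h .$$

If there is such an interval, then $h<2W/N$, so only $O(\log N)$ values of $h$ occur.

Put $\ell=\{Nh/(4W)\}^q<1$. By (3.3), within distance $\ell$ of $\tau_I$ the derivative $u'$ keeps its sign and has modulus at least $Nh/2$. Two of the points $\tau_I$ that are within distance $\ell$ of each other are therefore within distance $4(\Lambda+2h)/(Nh)\lessapprox1/N$. Thus a window of length $\ell$ contains $\lessapprox1$ of them, and their total number is $\lessapprox\{W/(Nh)\}^q$. Since $q\ge2$, summing over $h$ and over pairs gives

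$$\sum_Io_I^2\,1(o_I>1/4)\lessapprox(W/N)^q .$$

Apart from a term $O(N^{-2K})$, the integrated mean squared error on $\{W\le w\}$ is consequently

$$\lessapprox N^{-1-q}E\{W^q1(W\le w)\}\le CN^{-1-q}w^{q-2\beta}=C\frac nN\,w^{-2\beta}\le CN^{-\gamma}.$$

*Trajectories with $W>w$.* It suffices to show that the derivative satisfies

$$Y'\,1(W>w)\in\mathcal R(N^{1-\gamma/2}).\tag{3.4}$$

Indeed, we may integrate the approximating sum. The primitive of the remainder differs from a step function on $N$ equal intervals by at most $1/N$ times the $L_2$ norm of the remainder. The value $Y(0)$ is absorbed in the step function.

Divide $[0,1]$ into $n$ equal intervals $I$, with left endpoints $t_I$. On $I$ we have $|z'(t)-z'(t_I)|\le\sigma$. For each $I$, form a random graph on the parts by joining $i$ and $j$ when

$$|\langle a_i-a_j,z'(t_I)\rangle|\le\sigma|a_i-a_j|_1 .$$

If $i$ and $j$ are joined, then $|x_i'-x_j'|\le2\sigma|a_i-a_j|_1$ on $I$. If they are not joined, then $x_i-x_j$ is strictly monotone on the closure of $I$. Let $i^*$ be the least index in the connected component of $i$, and split

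$$Y'=U+V,\qquad U=\sum_ip_i(x)(x_i'-x_{i^*}'),\qquad V=\sum_ip_i(x)\,x_{i^*}' .$$

We treat $U$ first. Split it according to the finitely many possible graphs, and telescope $x_i'-x_{i^*}'$ along a path from $i$ to $i^*$. For an edge joining $j$ and $j'$, put $b=a_j-a_{j'}$. Then

$$\langle b,z'(t)\rangle=2\sigma|b|_1\int_{-1}^1\Big(1\{\langle b,z'(t)\rangle>2r\sigma|b|_1\}-\frac12\Big)dr .$$

Now $|b|_1=\max_{e\in\{-1,1\}^J}\langle b,e\rangle$. Hence an event $\{\langle b,v\rangle>\kappa|b|_1\}$ is the intersection over $e$, if $\kappa\ge0$, or the union over $e$, if $\kappa<0$, of the events $\{\langle b,v-\kappa e\rangle>0\}$. The same applies to the events that determine the graph. At the times when $|z(t)|\ge N^{-K}$, we may therefore use (2.7) with $\psi=|b|_11(W>w)$. By (2.1), the error is

$$\lessapprox\sigma w^{1-\beta}N^{-1/(2d)}\le CN^{1-\gamma/2}.\tag{3.5}$$

At the other times we use $|U|\le2W|z'|$. Put $\delta=N^{-\gamma}$, and divide $[0,1]$ into $\lceil\delta^{-q}\rceil$ equal intervals. Suppose that $|z'|\ge2\delta$ somewhere in one of them. Then the component of $z'$ in a fixed direction is at least $\delta$ throughout that interval. So $z$ spends time at most $2N^{-K}/\delta$ there in the ball of radius $N^{-K}$. For $K\ge(q+2)\gamma$, it follows that

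$$\int_0^1|z'|^2\,1(|z|<N^{-K})\,dt\le4\delta^2+4\delta^{-q-1}N^{-K}\le CN^{-\gamma}.$$

Thus $U1(W>w)\in\mathcal R(N^{1-\gamma/2})$.

For $V$ we need a bound on slopes at zeros. Let $u$ satisfy (3.3), and let $\tau_1<\dots<\tau_r$ be zeros of $u$. Rolle's theorem gives $|u'(\tau_l)|^q\le(2W)^q(\tau_{l+1}-\tau_l)$ for $l<r$, and $|u'(\tau_r)|\le2W$. By Hölder's inequality,

$$\sum_{l=1}^ru'(\tau_l)^2\le CW^2r^{1-2/q}.\tag{3.6}$$

By (2.6), $V=E_\varepsilon V_\varepsilon$, where $V_\varepsilon(t)=x'_{i(t)^*}(t)$ and $i(t)$ is the least maximizer of $x_i(t)+\varepsilon_i$. Subdivide each $I$ into $\lceil N/n\rceil$ equal cells. On a cell with left endpoint $t_0$, approximate $V_\varepsilon(t)$ by $x'_{i(t_0)^*}(t)$. This approximation lies in the span of the functions $z_j'$ restricted to the cells, a fixed space of dimension at most $2JN$.

An error occurs only if $i=i(t)$ and $j=i(t_0)$ lie in different components. In that case $u=x_i+\varepsilon_i-x_j-\varepsilon_j$ has a zero $\tau$ in the closed cell, and the error is at most $|u'(\tau)|+CW\sigma$. For a fixed pair, monotonicity allows at most one such zero in the closure of each $I$. There are therefore at most $n$ such zeros, each in at most two closed cells. By (3.6), the integrated squared error is at most

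$$CN^{-1}W^2(n^{1-2/q}+n\sigma^2)\le CW^2\sigma^2N^{-1/d}.$$

The bound passes to $V$ by convexity. With (2.1), this gives the error (3.5) again. Hence (3.4) holds, and (2.2) is proved in all cases. We record the result.

**Theorem 1.** *Let $s\ge0$, $\beta\ge1$ and $\mathbf X\in\mathcal P(J,s,\beta)$. If $J\ge2$, then, with $\gamma$ given by (1.1),*

$$T_N(\mathcal A\mathbf X)\le CN^{-\gamma}(\log N)^C\qquad\text{for all }N\ge2 .$$

*If $J=1$, then $T_N(\mathcal A\mathbf X)\le C\exp(-N^c)$.*

**Remark 1.** The closest results that we know concern the positive part function, which is the large-amplitude limit of merging two parts. For the ridge functions $\langle a,z\rangle_+$ under uniform measures in dimension $d$, the exponent $3/d$ is known; see Bach (2017) for the spectrum and Siegel and Xu (2024) for the widths. This corresponds to the first line of (1.1) with $\beta=1$. Theorem 1 allows arbitrary score distributions, means and group sizes, and it gives the joint dependence on rank, smoothness and moments.

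The breakpoint $1+1/(2\beta)$ echoes the threshold $1+1/p$ for the map $f\mapsto|f|$ on Besov spaces (Bourdaud and Meyer, 1991; Oswald, 1992), and (3.6) is an estimate of that type. The induction for (2.5) follows the multilevel constructions of range searching (Matoušek, 1993). The idea of gaining from small increments and rare sign changes at the same time appears in Matoušek (1996).

## 4. Extremal examples

We may assume that $G_1$ contains part 1 and has size $g\ge2$. For a real-valued process $Z$, let $\mathbf X(t)$ be the composition proportional to

$$(e^{Z(t)},1,\dots,1).\tag{4.1}$$

Up to a constant, the log ratio of the first two parts of $\mathcal A\mathbf X(t)$ is $h(Z(t))$, where $h(y)=\log(g-1+e^y)$. Hence

$$T_N(\mathcal A\mathbf X)\ge\tfrac12T_N(h(Z)).\tag{4.2}$$

We construct $Z$ from one building block for each dyadic scale.

*A family indexed by a grid.* Let $n=2^l$ with $l\ge1$, and put $M=n^d$ and $D=\{0,\dots,n-1\}^d$. Let $\alpha=(1,\alpha_2,\dots,\alpha_d)$, where the $\alpha_j$ are uniform on $[0,1]$. Let $b$ be uniform on $[-3d,3d]$, and take all these variables independent. For $|\tau|\le1$, put $f_v=(\langle\alpha,v\rangle+nb+\tau)_+$. We claim that, for all real coefficients $c_v$,

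$$\operatorname{Var}\Big(\sum_{v\in D}c_vf_v\Big)\ge\frac cn\sum_{v\in D}c_v^2 .\tag{4.3}$$

The proof is a Fourier argument of the kind used for interpolation matrices by Narcowich and Ward (1991). Regard the centered sum as a function of $y=nb$, and take its second forward difference with step $\delta=1/24$. The result is

$$F_\alpha(y)=\sum_vc_v\Psi(\langle\alpha,v\rangle+y+\tau),$$

where $\Psi\ge0$ is a hat function supported on $[-2\delta,0]$ with integral $\delta^2$. The function $F_\alpha$ vanishes outside $[-dn-1,1]$, and $[-dn-1,2]$ lies in the range of $nb$. Therefore

$$E\int_{\mathbb R}F_\alpha(y)^2dy\le16\cdot6dn\cdot\operatorname{Var}\Big(\sum_vc_vf_v\Big).$$

For $\zeta\in[2\pi,4\pi]$ we have $|\zeta y|\le\pi/3$ on the support of $\Psi$, so that $|\hat\Psi(\zeta)|\ge\delta^2/2$. By Plancherel's identity, the left side above is at least

$$c\int_{2\pi}^{4\pi}E\Big|\sum_vc_ve^{\mathrm i\zeta\langle\alpha,v\rangle}\Big|^2d\zeta .$$

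The map $(\zeta,\alpha_2,\dots,\alpha_d)\mapsto\zeta\alpha$ has Jacobian at most $(4\pi)^{d-1}$. Its range contains the period cell $[2\pi,4\pi]\times[0,2\pi]^{d-1}$. Parseval's identity on that cell gives (4.3).

Thus all $M$ eigenvalues of the covariance matrix of $(f_v)$ are at least $c/n$. For every subspace $H\subset L_2(P)$ of dimension at most $M/2$, it follows that

$$\frac1M\sum_{v\in D}\operatorname{dist}(f_v-Ef_v,H)^2\ge\frac c{2n}.\tag{4.4}$$

*Curves through the grid.* Call a curve $\Gamma:[0,1]\to\mathbb R^d$ admissible if its occupation measure dominates one half of a mixture of uniform distributions on the shifted grids $D+\tau e_1$, $0\le\tau\le1$. Put $y(t)=\langle\alpha,\Gamma(t)\rangle+nb$. For $\theta\ge\max\{1,\log(g-1)\}$ and $\tau_0=\theta^{-1}\log(g-1)$, we have

$$0\le h(\theta y)-\log(g-1)-\theta(y-\tau_0)_+\le e^{-\theta|y-\tau_0|}.$$

The density of $nb$ is at most $1/n$, so the right side has second moment at most $1/(\theta n)$.

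For a real-valued process, $T_N$ is the least integrated squared distance of its centered values from an $N$-dimensional subspace of $L_2(P)$. By (4.4) and the triangle inequality, every admissible curve therefore satisfies

$$T_N(h(\theta y))^{1/2}\ge c\theta n^{-1/2}-(\theta n)^{-1/2}\ge n^{-1/2},\qquad N\le M/2,\tag{4.5}$$

once $\theta$ is fixed at a large enough constant, independent of $n$.

For $s\le1+1/(2\beta)$, we next find admissible curves with

$$n+\|\Gamma\|_{C^s}\le CM^\eta,\tag{4.6}$$

where $\eta$ is given by (3.1).

Suppose first that $s\le1$. Enumerate $D$ in the order of Hilbert's space-filling curve (Butz, 1969). Consecutive points are neighbors and each dyadic subcube is traversed without interruption, so $|v_i-v_j|\le C|i-j|^{1/d}$. Let $\Gamma$ rest at each point for time $1/(2M)$, and move linearly to the next point in the same time. After the last point it remains at rest. Then $\Gamma$ is admissible, and

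$$|\Gamma(t)-\Gamma(t')|\le C\min\{M|t-t'|,(M|t-t'|)^{1/d}\}\le C(M|t-t'|)^\eta,$$

because $1/d\le\eta\le1$. Since $s\le\eta$ and $n\le M^\eta$, we obtain (4.6).

Suppose now that $s>1$. The grid lies on $r=n^{d-1}$ segments $[0,n]\times\{(v_2,\dots,v_d)\}$. Let $\Gamma$ traverse each segment at constant speed in time $1/(2r)$. Join each segment to the next, cyclically, by cubic Hermite interpolation in the same time. This curve is admissible. It is bounded by $Cn$, its derivative is bounded by $Cnr$, and its derivative has Lipschitz constant $Cnr^2$. Hence $\|\Gamma\|_{C^s}\le Cnr^s=CM^\eta$.

*A single process.* Write $\Gamma_l$ and $M_l$ for these objects at scale $n=2^l$. By (4.6), the curves $u_l=M_l^{-\eta}(\Gamma_l,2^l)$ in $\mathbb R^J$ are bounded in $C^s$. Extend each to the real line, by constants if $s\le1$ and linearly otherwise. Multiply it by a fixed smooth cutoff that equals one on $[0,1]$ and is supported in $[-1,2]$.

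Choose disjoint intervals $I_l\subset[0,1]$ of length $1/(2l^2)$. Let $\tilde u_l$ be the extended curve, transported affinely from $[-1,2]$ to $I_l$. Then $\|\tilde u_l\|_{C^s}\le Cl^{2s}$, so that

$$u=\sum_{l\ge1}l^{-2s-2}\tilde u_l\in C^s .$$

Put $\theta_l=\theta\,l^{2s+2}M_l^\eta$. Let $\Theta$ be independent of $(\alpha,b)$, with

$$P(\Theta=\theta_l)=P(\Theta=-\theta_l)=\frac1{4l^2\theta_l^{2\beta}},\qquad l\ge1,$$

and with the remaining mass at zero. Then $E|\Theta|^{2\beta}<\infty$. Define

$$Z(t)=\Theta\,\langle(\alpha,b),u(t)\rangle .$$

The process (4.1) is centered and belongs to $\mathcal P(J,s,\beta)$.

On the event $\{\Theta=\theta_l\}$ and on the middle third of $I_l$, the process $Z$ is a time-rescaled copy of the process $\theta y$ in (4.5). An autocovariance operator dominates the conditional autocovariance operator on an event, multiplied by the probability of that event. Restriction to a subinterval can only decrease its eigenvalues. Hence (4.2) and (4.5) give, for $N\le M_l/2$,

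$$T_N(\mathcal A\mathbf X)\ge c\,l^{-4}\theta_l^{-2\beta}2^{-l}\ge c\,l^{-4-4\beta(s+1)}M_l^{-\gamma}.$$

For a given $N$ we take the least $l$ with $M_l\ge2N$.

It remains to treat $s\ge1+1/(2\beta)$. Here we use $d=1$ and the admissible curves $\Gamma(t)=nt$, and no gluing in time is needed. Let $b$ be uniform on $[-3,3]$, and let $\Theta$ be as above with $\theta_l=\theta2^l$. Put

$$Z(t)=\Theta\,(t+b).\tag{4.7}$$

This process has rank two, so it lies in $\mathcal P(J,s,\beta)$ for all $J\ge2$ and all $s$. Conditioning on $\{\Theta=\theta_l\}$ gives $T_N(\mathcal A\mathbf X)\ge c\,l^{-2}2^{-l(2\beta+1)}$ for $N\le2^{l-1}$. We have proved the converse of Theorem 1.

**Theorem 2.** *For every partition with $2\le k'<k$, and all $J\ge2$, $s\ge0$ and $\beta\ge1$, there is a centered process $\mathbf X\in\mathcal P(J,s,\beta)$ such that*

$$T_N(\mathcal A\mathbf X)\ge cN^{-\gamma}(\log N)^{-C}\qquad\text{for all }N\ge2 .$$

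*For $s\ge1+1/(2\beta)$, its trajectories may be taken to be straight lines in Aitchison geometry.*

**Remark 2.** Theorem 2 also bounds from below the supremum over $t$ that appears in Theorem 1 of Kim *et al.* (2020). It holds for every choice of $N$ real-valued basis functions, and three parts are enough. Our upper bound concerns the integrated error only, and we have not determined the optimal powers of the logarithm.

The heavy tails of the examples are necessary. If a process of finite rank has scores with moments of all orders, then Theorem 1 gives decay faster than every power of $N$.

## 5. Infinite-rank extension

As $J\to\infty$, the exponent (1.1) tends to $\min(2\beta s,2\beta+1)$. One may ask whether a sufficiently fast decay of the original eigenvalues retains some of the advantage of finite rank.

Let $\epsilon_1,\epsilon_2,\dots$ be any positive numbers. For $J\ge2$, let $\mathbf X_J$ be the process of Theorem 2, with autocovariance operator $\mathscr C_J$. Choose $0<\pi_J\le2^{-J}$ so small that

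$$\pi_JE\|\mathbf X_J\|_{C^s}^{2\beta}\le2^{-J},\qquad\pi_J\operatorname{tr}\mathscr C_J\le2^{-J}\min_{j\le J^2}\epsilon_j .$$

Let $\mathbf X$ be the mixture that equals $\mathbf X_J$ with probability $\pi_J$, and equals the zero vector otherwise. It is centered, and its autocovariance operator is $\sum_J\pi_J\mathscr C_J$. The terms with $J^2<j$ have total rank less than $j$. Therefore

$$\lambda_j(\mathbf X)\le\sum_{J^2\ge j}\pi_J\operatorname{tr}\mathscr C_J\le\epsilon_j .$$

On the other hand, conditioning gives $T_N(\mathcal A\mathbf X)\ge\pi_JT_N(\mathcal A\mathbf X_J)$ for every $J$.

For $\beta=1$ there is a matching upper bound that needs no assumption on the spectrum. Suppose that $W=\|\mathbf X\|_{C^s}$ has a finite second moment, and consider $Y=\Phi(x)$ for one group. If $s\le1$, freezing $Y$ on $N$ equal intervals gives an error of at most $2WN^{-s}$.

If $1<s\le3/2$, we use the second identity of (2.6). On each of the $N$ intervals, approximate $\max_i(x_i+\varepsilon_i)$ by the tangent line, at the left endpoint, of a term that is maximal there. For each pair difference $u=x_i+\varepsilon_i-x_j-\varepsilon_j$ that vanishes somewhere in the closed interval, choose one zero $\tau$. The error on the interval is at most

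$$CWN^{-s}+N^{-1}\sum_u|u'(\tau)| .$$

By (3.6) with $q=1/(s-1)\ge2$, the integrated squared error is at most

$$CW^2\big(N^{-2s}+N^{-3}N^{1-2/q}\big)\le CW^2N^{-2s}.$$

The approximations are piecewise linear on a fixed partition, so the bound survives averaging over $\varepsilon$. The case $s>3/2$ reduces to $s=3/2$. This gives our last result.

**Theorem 3.** *Let $s\ge0$ and $\beta\ge1$. For every positive sequence $(\epsilon_j)$ there is a centered $\mathcal S^{k-1}$-valued process $\mathbf X$, with $E\|\mathbf X\|_{C^s}^{2\beta}<\infty$ and $\lambda_j(\mathbf X)\le\epsilon_j$ for all $j$, such that*

$$T_N(\mathcal A\mathbf X)\ge N^{-\min(2\beta s,\,2\beta+1)-o(1)}\qquad\text{as }N\to\infty .$$

*For $\beta=1$ the exponent is optimal, since every process with $E\|\mathbf X\|_{C^s}^2<\infty$ satisfies $T_N(\mathcal A\mathbf X)\le CN^{-\min(2s,3)}$.*

In particular, take $s=0$. A continuous compositional process can satisfy the moment condition of Kim *et al.* (2020) and have eigenvalues that decay as fast as one pleases, while the expansion of its amalgamation converges more slowly than every power of $N$.
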